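\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\REV}{\operatorname{REV}}
\newcommand{\SREV}{\operatorname{SREV}}
\newcommand{\BSPA}{\operatorname{BSPA}}
\newcommand{\PSPA}{\operatorname{PSPA}}
\newcommand{\HYB}{\operatorname{HYB}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{A Bulow--Klemperer Theorem for Bundling with Item Prices:\\ One Extra Bidder Suffices Without Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider additive bidders whose values for $m$ items are independent, each item having finite monopoly revenue. Let $\mathrm{REV}$ be the optimal revenue from one bidder. Huang (2026) proved that, if every item is regular, a second-price auction for the grand bundle with two i.i.d.\ bidders earns at least $\mathrm{REV}$. Without regularity, the same paper shows that even the better of bundling and separate selling can need $\Omega(\log m)$ bidders.

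We remove the regularity assumption by adding item prices to the auction. The seller runs one reserve-free second-price auction for the exclusive right to buy items at random prices, whose distributions depend on the prior and are announced in advance. Writing $\mathrm{PSPA}_2$ for the supremum revenue of this format with two i.i.d.\ bidders, we prove
\[ \mathrm{REV}\le\mathrm{PSPA}_2 \]
for arbitrary independent items and every $m$. The competition complexity of the format against one bidder is therefore exactly one.

We also study the format that sells one bundle by a second-price auction and all other items separately. It matches $\mathrm{REV}$ with an absolute constant number of bidders, even when the separate sales use deterministic posted prices. Two bidders are not enough for this format.
\end{abstract}

\section{Introduction}

Revenue maximization becomes difficult as soon as a seller has more than one item. With one item and one bidder, a posted price is optimal~\cite{Mye81}. With several independent items and one additive bidder, the optimal menu can be uncountable~\cite{DDT13} and is hard to compute~\cite{DDT14}. One response is to keep the auction simple and recruit more bidders. The model for this approach is the theorem of Bulow and Klemperer~\cite{BK96}: for one item and i.i.d.\ regular values, a second-price auction with one more bidder earns at least the optimal revenue. The number of extra bidders that a format needs for such a guarantee is its \emph{competition complexity}~\cite{EFFTW17}.

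Against one additive bidder, separate selling has competition complexity $\Theta(\log m)$~\cite{BW19,FFR18}. Beyhaghi, Cai, Feng, Li, and Weinberg~\cite{BCFLW25} asked whether bundling does better. Huang~\cite{Hua26} answered this for regular items: a second-price auction for the grand bundle needs just one extra bidder.

Regularity is essential to that theorem, and it is restrictive. It fails, for example, for an item that is worth $1$ or nothing with equal probability. For general independent items, the comparison in~\cite{Hua26} has an additive error equal to twice the total area added by ironing the revenue curves. A constant number of further bidders cannot repair this, since the better of the optimal bundle auction and the optimal separate auctions can need $\Omega(\log m)$ bidders~\cite[Theorem 1.4]{Hua26}. The constant bounds of~\cite{FFR18,CS21} do allow irregular items, but they recover only a $(1-\varepsilon)$ fraction of optimal revenue, with a number of bidders that depends on $\varepsilon$.

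In this paper, we show that one extra bidder recovers the full optimal revenue for irregular items as well. The auction is still a single second-price auction without a reserve. The only change is that the winner also pays a price for each item she chooses to take.

\subsection{Our Results}

Let $D=F_1\times\dots\times F_m$ be a product distribution of nonnegative item values. We assume throughout that each item has finite monopoly revenue. Bidders are additive and risk neutral, and their value vectors are independent draws from $D$. Let $\REV(D)$ be the optimal revenue from one bidder, with lotteries allowed.

\paragraph{Bundling with Item Prices.}
A \emph{priced second-price auction} is specified by a finitely supported price distribution $\pi_j$ for each item $j$.
\begin{enumerate}
\item The seller announces $\pi_1,\dots,\pi_m$ and sells one \emph{pass} by a second-price auction without a reserve.
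\item A price $p_j\sim\pi_j$ is then drawn for each item. The holder of the pass buys whichever items she wants at these prices.
\end{enumerate}
Each bidder submits one number, and bidding her expected surplus from the second stage is a dominant strategy. When all prices are zero, this is the grand-bundle auction of~\cite{Hua26}. Let $\PSPA_2(D)$ be the supremum, over price distributions, of the expected revenue with two bidders.

\begin{theorem}[Arbitrary independent items]\label{thm:main}
For every product distribution $D$,
\[ \REV(D)\le\PSPA_2(D). \]
\end{theorem}

The number of bidders is optimal. With one bidder the pass is free, so the format earns no more than separate selling, which can lose a factor $\Omega(\log m)$~\cite{HN17}.

The prices in Theorem~\ref{thm:main} are random and depend on $D$. Dependence on the prior is unavoidable without regularity, as is already seen with one item that is rarely valuable and whose scale is unknown. For regular items, \cite{Hua26} gives the additional information that zero prices suffice; our argument does not reprove that fact.

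\paragraph{One Bundle and Separate Sales.}
A more obvious way to handle irregular items is to take some of them out of the bundle. Let $\HYB_k(D)$ be the best revenue with $k$ bidders from selling one set of items by a reserve-free second-price auction and each remaining item by its own optimal auction. This small extension of the two pure formats already avoids the logarithmic lower bound.

\begin{theorem}[Constant competition without random prices]\label{thm:hybrid}
There is an absolute constant $k_0$ such that $\REV(D)\le\HYB_{k_0}(D)$ for every product distribution $D$. The inequality holds even if the items outside the bundle are sold at deterministic posted prices.
\end{theorem}

Our proof gives $k_0=10^6$, which we have not tried to optimize. The constant cannot be reduced to two, so the item prices in Theorem~\ref{thm:main} cannot be replaced by separate sales.

\begin{theorem}[Two bidders do not suffice for the hybrid]\label{thm:lower}
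For every sufficiently large $m$, there is a distribution $D$ of $m$ bounded i.i.d.\ item values with $\HYB_2(D)<\REV(D)$.
\end{theorem}

\subsection{Our Techniques}

We outline the proof of Theorem~\ref{thm:main} for finitely supported values $V=(V_1,\dots,V_m)$.

\paragraph{Setting up.}
Fix a symmetric rule for choosing the winner. Write the probability that a bidder wins, given her value for item $j$, as $(1+a_j(V_j))/2$. Relative to $F_j$, the winner's value then has density $1+a_j$ and the loser's has density $1-a_j$. The seller collects the loser's surplus and the winner's item payments. At price $p$, item $j$ therefore contributes
\begin{equation}\label{eq:M}
 M_j(p):=\E\bigl[(1-a_j(V_j))(V_j-p)^++(1+a_j(V_j))\,p\,\one_{\{V_j\ge p\}}\bigr].
\end{equation}
The prices determine the winner, and the winner determines which prices are good. An equilibrium argument makes the two consistent and gives an auction that earns $\sum_j\max_pM_j(p)$. The only joint property of the functions $a_j$ that we use is $\sum_j\E[a_j(V_j)^2]\le1/3$.

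\paragraph{Dividing utility among the items.}
A one-bidder mechanism with allocation $x$ and utility $u\ge0$ earns $\E[\sum_jV_jx_j-u]$. If $b_1,\dots,b_m$ are random variables with $\sum_jb_j\le1$, this is at most $\sum_j\E[V_jx_j-b_ju]$, and each term can be analyzed as a one-item problem. With $b_j=a_j(V_j)$, the $j$th term is at most $\max_pM_j(p)$. However, $\sum_ja_j(V_j)$ may be far larger than $1$.

\paragraph{Enforcing the constraint.}
Think of $b_j$ as the loss on item $j$ of a gambler who starts with wealth $1$ and may never go into debt. Each value is revealed from the top down, and the gambler bets that it has not yet been reached. Unit stakes produce the loss $a_j(V_j)$. We adapt the stakes to the gambler's wealth while keeping their means equal to one. The bound of $1/3$ lets us do this with bounded stakes.

\paragraph{Paying for the fluctuations.}
Random stakes weaken the one-item bounds. We pay for this with the term $p\,\E[a_j(V_j)\one_{\{V_j\ge p\}}]$ in~\eqref{eq:M}, which records that the winner buys more than an average bidder. This term covers the error only if the stakes are close to one in the far tail of each item. We arrange that by running each item on its own clock, normalized by $\E[a_j(V_j)^2]$.

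\subsection{Related Work}

Eden, Feldman, Friedler, Talgam-Cohen, and Weinberg~\cite{EFFTW17} introduced multi-item competition complexity. Feldman, Friedler, and Rubinstein~\cite{FFR18} showed that the better of separate selling and bundling earns $(1-\varepsilon)\REV(D)$ with $O_\varepsilon(1)$ bidders. Cai and Saxena~\cite{CS21} obtained a $(1-\varepsilon)$ guarantee against $n$ bidders using simple auctions with $O_\varepsilon(n)$ bidders. The closest work to ours is~\cite{Hua26}. From it we take the comparison between one optimal menu and the loser of a two-bidder auction, carried out one coordinate at a time. Its coordinate-replacement inequality needs regularity to avoid an error term, and our betting construction takes the place of that inequality.

A parallel literature bounds the loss of the better of separate selling and bundling without extra bidders~\cite{HN17,BILW20}. The factor $1+\pi^2/6$ of~\cite{Hua26} has been improved by Giannakopoulos and Hahn~\cite{GH26}, who place the worst-case ratio in $[2.19,2.5]$. We do not change these bounds. The proof of Theorem~\ref{thm:hybrid} uses a form of their capped revenue inequality, and the format in that theorem is a partition mechanism in the sense of Rubinstein~\cite{Rub16}.

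Entry fees combined with item prices appear in~\cite{Arm99,Yao15,CM16}, and auctions of options to buy appear in~\cite{Boa07,ES07}. The variables $b_j$ can be read as a dual solution, in the spirit of the flows of Cai, Devanur, and Weinberg~\cite{CDW16}.

\section{Preliminaries}

Let $V\sim D$, and let $V'$ be an independent copy. Write $r_j:=\sup_{p\ge0}p\Pr[V_j\ge p]<\infty$. A one-bidder mechanism is a closed menu of allocations in $[0,1]^m$ with prices, containing the option $(0,0)$. As usual, prices may be taken nonnegative. A bidder with values $v\in[0,\infty)^m$ picks a best option, receiving allocation $x(v)$ and utility $u(v)\ge0$. She pays $v\cdot x(v)-u(v)$, and $\REV(D)$ is the supremum of the expected payment.

\paragraph{One-Item Slices.}
Fix $j$ and $v_{-j}$. Truthfulness implies that $y\mapsto x_j(v_{-j},y)$ is nondecreasing and that $u(v_{-j},\cdot)$ is its integral up to a constant~\cite{Mye81}. For $\xi\in(0,1)$, let $p_\xi:=\inf\{y\ge0:x_j(v_{-j},y)>\xi\}\in[0,\infty]$. Then
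\begin{equation}\label{eq:slice}
 x_j(v_{-j},y)\le\int_0^1\one_{\{y\ge p_\xi\}}\,d\xi,
 \qquad
 u(v_{-j},y)=u(v_{-j},0)+\int_0^1(y-p_\xi)^+\,d\xi.
\end{equation}

\paragraph{Auctions and Revenue Benchmarks.}
For price distributions $\pi=(\pi_1,\dots,\pi_m)$ on $[0,\infty)$, the holder of the pass has expected surplus and expected item payments
\[
 U_\pi(v):=\sum_j\E_{p\sim\pi_j}[(v_j-p)^+],
 \qquad
 P_\pi(v):=\sum_j\E_{p\sim\pi_j}[p\,\one_{\{v_j\ge p\}}].
\]
With two bidders, the auction earns $\min\{U_\pi(V),U_\pi(V')\}$ plus the winner's value of $P_\pi$. In the definition of $\PSPA_2$, ties are broken uniformly; our proof works for any tie-breaking rule.

For $A\subseteq[m]$, put $S_A:=\sum_{j\in A}V_j$, and let $\BSPA_k(A)$ be the expected second-highest of $k$ independent copies of $S_A$. Let $\REV_k(F_j)$ be the optimal revenue from item $j$ with $k$ bidders. Then
\[
 \HYB_k(D)=\max_{A\subseteq[m]}\Bigl\{\BSPA_k(A)+\sum_{j\notin A}\REV_k(F_j)\Bigr\}.
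\]

\section{Competition Complexity of Bundling with Item Prices}\label{sec:main}

In this section and the next, $D$ has finite support $\Omega$. Appendix~\ref{app:limit} removes this assumption. We first state our upper bound on optimal revenue and then construct an auction that attains it.

\subsection{An Itemwise Revenue Bound}

Call functions $a_j:\operatorname{supp}F_j\to[-1,1]$ \emph{admissible} if each is nondecreasing, $\E[a_j(V_j)]=0$ for every $j$, and $\sum_j\E[a_j(V_j)^2]\le1/3$. Definition~\eqref{eq:M} can be rewritten as
\begin{equation}\label{eq:M2}
 M_j(p)=\E\bigl[V_j(1-a_j(V_j))\one_{\{V_j\ge p\}}\bigr]+2p\,\E\bigl[a_j(V_j)\one_{\{V_j\ge p\}}\bigr].
\end{equation}
Both expectations are nonnegative. Raising $p$ to the next support point cannot decrease $M_j(p)$, and $M_j(p)=0$ above the support. Hence $M_j^*:=\max_{p\ge0}M_j(p)$ is attained at a support point.

\begin{theorem}\label{thm:itemwise}
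For every finitely supported product distribution $D$ and all admissible $a_1,\dots,a_m$, we have $\REV(D)\le\sum_jM_j^*$.
\end{theorem}

The proof is in Section~\ref{sec:itemwise}.

\subsection{Choosing the Prices}

A \emph{selection rule} is a function $\sigma:\Omega^2\to[-1,1]$ that satisfies $\sigma(v,v')=-\sigma(v',v)$ and is coordinatewise nondecreasing in $v$. Type $v$ wins against type $v'$ with probability $(1+\sigma(v,v'))/2$. The next lemma combines Hoeffding's projection~\cite{Hoe48} with the count of cyclic triples in a tournament~\cite{KB40}.

\begin{lemma}\label{lem:admissible}
For every selection rule, the functions $a_j(y):=\E[\sigma(V,V')\mid V_j=y]$ are admissible.
\end{lemma}
\begin{proof}
They take values in $[-1,1]$, are nondecreasing by independence and the monotonicity of $\sigma$, and have mean zero by antisymmetry. Put $a(v):=\E[\sigma(v,V')]$. The variables $a_j(V_j)$ are orthogonal and satisfy $\E[a(V)a_j(V_j)]=\E[a_j(V_j)^2]$. By Bessel's inequality, $\sum_j\E[a_j(V_j)^2]\le\E[a(V)^2]$.

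Take three independent types $V^1,V^2,V^3$, and write $\sigma_{ik}:=\sigma(V^i,V^k)$. Then
\[
 3\E[a(V)^2]=\E[\sigma_{12}\sigma_{13}+\sigma_{21}\sigma_{23}+\sigma_{31}\sigma_{32}]
 =-\E[\sigma_{12}\sigma_{31}+\sigma_{12}\sigma_{23}+\sigma_{23}\sigma_{31}]\le1,
\]
because the multilinear function $xy+yz+zx$ is at least $-1$ at every vertex of $[-1,1]^3$.
\end{proof}

\begin{lemma}\label{lem:finite}
If $D$ has finite support, then some priced second-price auction with two bidders, with a suitable type-dependent tie-breaking rule, earns at least $\REV(D)$.
\end{lemma}
\begin{proof}
Consider a game with two players. The first chooses $\pi$, with each $\pi_j$ supported on $\operatorname{supp}F_j$. The second chooses a selection rule $\sigma$. Their payoffs are, respectively,
\[
 L(\pi,\sigma):=\E\bigl[(1-\sigma(V,V'))U_\pi(V)+(1+\sigma(V,V'))P_\pi(V)\bigr]
\]
and $\E[\sigma(V,V')(U_\pi(V)-U_\pi(V'))]$. Both strategy sets are polytopes, and both payoffs are affine in each player's strategy. Taking the vertices as pure strategies, Nash's theorem~\cite{Nas51} gives an equilibrium $(\pi,\sigma)$.

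The function $\operatorname{sign}(U_\pi(v)-U_\pi(v'))$ is a selection rule and maximizes the second player's integrand pointwise. So $\sigma$ agrees with it whenever $U_\pi(v)\ne U_\pi(v')$. Thus $\sigma$ selects a highest bidder in the auction with prices $\pi$, and we use it to break ties. By symmetry between the bidders, the auction earns $L(\pi,\sigma)$.

Define $a_j$ as in Lemma~\ref{lem:admissible}. Then $L(\pi,\sigma)=\sum_j\E_{p\sim\pi_j}[M_j(p)]$. Since $\pi$ is a best response, this equals $\sum_jM_j^*$, which is at least $\REV(D)$ by Theorem~\ref{thm:itemwise}.
\end{proof}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:finite} by rounding values and slightly discounting prices. The discount also removes the dependence on tie-breaking. The details are in Appendix~\ref{app:limit}.

\section{Proof of the Itemwise Revenue Bound}\label{sec:itemwise}

Write $V_j=y_j(Q_j)$, where $Q_1,\dots,Q_m$ are independent and uniform on $[0,1)$ and each $y_j$ is a nonincreasing, right-continuous step function. Put $\alpha_j:=a_j\circ y_j$ and $\nu_j:=\int_0^1\alpha_j^2$, so that $\sum_j\nu_j\le1/3$. Items with $\nu_j=0$ are left out of the construction and return in Section~\ref{sec:combine}.

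\subsection{A Clock for Each Item}

Fix an item with $\nu>0$ and drop its index. Define
\[
 \gamma(q):=\int_0^q\alpha,\quad
 \kappa(q):=\frac{\gamma(q)}{1-q},\quad
 J(q):=\alpha(q)+\kappa(q),\quad
 t(q):=\frac{\kappa(q)}{\nu},\quad
 z(q):=\frac1\nu\int_0^qJ^2.
\]
Quantile $q$ will be revealed at time $t(q)$. Since $\alpha$ has mean zero, $-\kappa(q)$ is its average over $(q,1)$. Hence $J=0$ on the last maximal interval on which $\alpha$ is constant, and $J>0$ before that interval. Moreover,
\[
 \kappa(0)=0,\qquad\kappa'(q)=\frac{J(q)}{1-q}.
\]
So $t$ is Lipschitz, increases strictly up to the last interval, and is constant on it. We extend all these functions to $q=1$ by continuity.

\begin{lemma}\label{lem:clock}
For every $q\in[0,1)$, we have $(1-q)J(q)\ge\alpha(q)^+$ and $\alpha(q)t(q)\le z(q)\le1$.
\end{lemma}
\begin{proof}
Monotonicity of $\alpha$ gives $\gamma\ge q\alpha$, so $(1-q)J=(1-q)\alpha+\gamma\ge\alpha$. Also $J\ge0$. It follows that $J^2=(1-q)J\kappa'\ge\alpha\kappa'$. Integrating and using monotonicity again gives $\int_0^qJ^2\ge\alpha(q)\kappa(q)$, that is, $z\ge\alpha t$. Finally, $(\gamma\kappa)'=2\alpha\kappa+\kappa^2=J^2-\alpha^2$, and $\gamma\kappa$ vanishes at $0$ and $1$. Hence $z(1)=1$.
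\end{proof}

\subsection{Constructing the Stakes}

We use the following form of Scarf's mean--variance bound~\cite{Sca58}.

\begin{lemma}\label{lem:scarf}
Let $Y$ have mean $\mu$, and let $h<\min\{\mu,c\}$. If $\Var Y\le4(\mu-h)(c-h)$, then $\E[\min\{Y,c\}]\ge h$.
\end{lemma}
\begin{proof}
Put $A:=\mu-h$ and $B:=c-h$. Pointwise, $(Y-c)^+\le(Y-c+A+B)^2/(4(A+B))$. The right side has mean $(\Var Y+4A^2)/(4(A+B))\le A$.
\end{proof}

Put $T_j:=t_j(Q_j)$. In the next lemma, $\omega_j(\tau)$ is the stake on item $j$ at time $\tau$. Per unit stake, the gambler gains at rate $\nu_j$ until time $T_j$ and then loses $J_j(Q_j)$.

\begin{lemma}\label{lem:stakes}
There are nonnegative stakes $\omega_j(\tau)$, depending only on $\tau\ge0$ and $Q_{-j}$, with the following properties.
\begin{enumerate}
\item[(i)] $\E[\omega_j(\tau)]=1$ for every $\tau$.
\item[(ii)] $\omega_j(\tau)\le e^{\tau/3}$ for $\tau\le3/2$, and $\omega_j(\tau)\le8/5$ for $\tau>3/2$.
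\item[(iii)] The variables $b_j:=J_j(Q_j)\,\omega_j(T_j)-\nu_j\int_0^{T_j}\omega_j(\tau)\,d\tau$ satisfy $\sum_jb_j\le1$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the items with $\nu_j>0$ as $1,\dots,n$, with $\nu_1$ largest.

\paragraph{Up to time $3/2$.}
Define
\[
 H_j(\tau):=\begin{cases}1+\nu_j\tau,&\tau<T_j,\\1-\alpha_j(Q_j),&\tau\ge T_j.\end{cases}
\]
Almost surely this process starts at $1$. At time $T_j$ it drops by $J_j(Q_j)\ge0$, so $0\le H_j(\tau)\le1+\nu_j\tau$. Its mean is always one. This is clear for $\tau\ge t_j(1)$. Otherwise $\tau=t_j(r)$ for a unique $r$, and the mean is $r-\gamma_j(r)+(1-r)(1+\kappa_j(r))=1$.

For $\tau\le3/2$, set $\omega_j(\tau):=\prod_{k\ne j}H_k(\tau)$. Independence and $\sum_k\nu_k\le1/3$ give (i) and (ii) in this range. Put $X_0:=\prod_jH_j(3/2)$. Since $t_j$ is strictly increasing where $J_j>0$, the nonzero jumps almost surely occur at distinct times. The product rule therefore gives
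\[
 1-X_0=\sum_j\Bigl(J_j(Q_j)\omega_j(T_j)\one_{\{T_j\le3/2\}}-\nu_j\int_0^{\min\{T_j,3/2\}}\omega_j(\tau)\,d\tau\Bigr).
\]

\paragraph{After time $3/2$.}
We use a stake $\omega_j^*$ that does not depend on time. With
$d_j:=(\alpha_j(Q_j)+\tfrac32\nu_j)\one_{\{T_j>3/2\}}$, the last identity becomes
\begin{equation}\label{eq:wealth}
 1-\sum_jb_j=X_0-\sum_j\omega_j^*d_j.
\end{equation}
We have $\alpha_j(Q_j)=1-H_j(3/2)+d_j$, so $\E[d_j]=0$. The variable $H_j(3/2)$ is constant where $d_j\ne0$, so it is uncorrelated with $d_j$. Hence
\begin{equation}\label{eq:split}
 \nu_j=\Var H_j(3/2)+\E[d_j^2].
\end{equation}

We choose $\omega_1^*,\dots,\omega_n^*$ in order and put $X_j:=X_{j-1}-\omega_j^*d_j$. We maintain two properties. First, $\omega_j^*$ depends only on $Q_{-j}$, lies in $[0,8/5]$, and has mean one. Second, $X_j=\Phi_j(X_{j-1},Q_j)$ for a function $\Phi_j$ that is nonnegative and nondecreasing in its first argument on $[0,\infty)$. The second property gives $X_n\ge0$, which proves (iii) by~\eqref{eq:wealth}.

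Suppose both properties hold for all $k<j$. If $t_j(1)\le3/2$, then $d_j=0$ and we take $\omega_j^*=1$. Otherwise, let $r$ satisfy $t_j(r)=3/2$, and write $\alpha^*,\kappa^*,J^*$ for the values of $\alpha_j,\kappa_j,J_j$ at $r$. Then $\{T_j>3/2\}=\{Q_j>r\}$, and by Lemma~\ref{lem:clock},
\begin{equation}\label{eq:cut}
 \kappa^*=\tfrac32\nu_j,\qquad J^*>0,\qquad d_j\le J^*,\qquad\alpha^*\le\tfrac23,\qquad(1-r)J^*\ge\alpha^*.
\end{equation}
The wealth $X_{j-1}$ depends on $Q_j$ only through $H_j(3/2)$, and it is nondecreasing in that variable. On $\{Q_j>r\}$, the variable $H_j(3/2)$ takes its largest value $1+\kappa^*$. Let $Y_j$ be the value of $X_{j-1}$ on this event, viewed as a function of $Q_{-j}$. Then $Y_j\ge X_{j-1}$. For $k<j$, the increment $\omega_k^*d_k$ averages to zero over $Q_k$. Hence $\E[X_{j-1}\mid Q_j]=H_j(3/2)$, which gives $\E[X_{j-1}]=1$ and $\E[Y_j]=1+\kappa^*$.

We next bound the variance. At an earlier step with $d_k\not\equiv0$, we have $X_{k-1}d_k=Y_kd_k$, and $(Y_k,\omega_k^*)$ is independent of $d_k$. Therefore
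\[
 \Var X_k-\Var X_{k-1}=\E[(\omega_k^*)^2]\,\E[d_k^2]\le\tfrac85\E[d_k^2].
\]
Also $\Var X_0\le\exp(\sum_k\Var H_k(3/2))-1\le\frac85\sum_k\Var H_k(3/2)$, since the sum is at most $1/3$. By~\eqref{eq:split} and the law of total variance,
\begin{equation}\label{eq:var}
 (1-r)\Var Y_j\le\Var X_{j-1}\le\tfrac8{15}.
\end{equation}

We claim that
\begin{equation}\label{eq:afford}
 \E\bigl[\min\{8/5,\;Y_j/J^*\}\bigr]\ge1.
\end{equation}
There are three cases.
\begin{itemize}
\item Suppose $J^*\le2/3$. The left side is at least $\frac32\E[\min\{16/15,X_{j-1}\}]$. Apply Lemma~\ref{lem:scarf} to $X_{j-1}$ with $h=2/3$ and $c=16/15$. Its variance threshold is $4\cdot\frac13\cdot\frac25=\frac8{15}$.
\item Suppose $\alpha^*\ge1/3$. Apply Lemma~\ref{lem:scarf} to $Y_j$ with $h=J^*$ and $c=\frac85J^*$. By~\eqref{eq:cut} and~\eqref{eq:var}, its threshold is
\[
 \frac{12}5(1-\alpha^*)J^*\ge\frac{12}5\cdot\frac{\alpha^*(1-\alpha^*)}{1-r}\ge\frac{8}{15(1-r)}\ge\Var Y_j.
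\]
\item Otherwise, $\kappa^*=J^*-\alpha^*>1/3$, so $\nu_j>2/9$. Thus $j=1$ and $\sum_{k\ne1}\nu_k<1/9$. Since $J^*\le1+\kappa^*$, we have $Y_1/J^*\ge\prod_{k\ne1}H_k(3/2)$. This product has mean one and is at most $e^{1/6}<8/5$.
\end{itemize}
By~\eqref{eq:afford}, there is a constant $\lambda_j\in(0,1]$ for which $\omega_j^*:=\lambda_j\min\{8/5,Y_j/J^*\}$ has mean one. Since $Y_j=X_{j-1}$ wherever $d_j\ne0$, the update is given by
\[
 \Phi_j(x,Q_j)=x-\lambda_j\min\{8/5,\;x/J^*\}\,d_j.
\]
This function vanishes at $x=0$ and is nondecreasing because $d_j\le J^*$. The induction is complete.
\end{proof}

\subsection{The One-Item Comparison}

Define the nondecreasing, continuously differentiable function
\[
 \psi(t):=\begin{cases}t/5,&0\le t\le3/2,\\[2pt]3/5-9/(20t),&t>3/2.\end{cases}
\]
It satisfies $\psi(t)\le\min\{t/5,3/5\}$. Property (ii) implies
\begin{equation}\label{eq:average}
 \int_0^t\omega_j(\tau)\,d\tau\le t(1+\psi(t))\qquad(t\ge0).
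\end{equation}
Indeed, $(3(e^{t/3}-1)-t)/t^2$ is increasing, and it is at most $1/5$ at $t=3/2$ because $\sqrt e\le1.65$. Beyond $3/2$, the right side of~\eqref{eq:average} has slope $8/5$.

Again fix an item with $\nu>0$ and drop its index. The error caused by random stakes will be measured by $\eta(q):=\gamma(q)\psi(t(q))$. The next lemma shows that $M^*$ covers it.

\begin{lemma}\label{lem:scalar}
For every $p\in[0,\infty]$,
\[
 \E[V\one_{\{V\ge p\}}]-\E[a(V)(V-p)^+]+\int_0^1\min\{y(q),p\}\,\eta'(q)\,dq\le M^*.
\]
\end{lemma}
\begin{proof}
All prices above the support give the same left side, so assume $p<\infty$. Put
\[
 N(q):=M^*-\int_0^qy(1-\alpha),\qquad r:=\Pr[V\ge p].
\]
By~\eqref{eq:M2}, the inequality $M(p)\le M^*$ reads $N(r)\ge2p\gamma(r)$. Price zero gives $N(1)\ge0$, so $N\ge0$ everywhere. We also have
\begin{equation}\label{eq:N}
 N(q)\ge2y(q)\gamma(q)\qquad(0\le q<1).
\end{equation}
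To see this, consider a maximal interval on which $y$ equals a constant $p'$. There $N-2p'\gamma$ has derivative $-p'(1+\alpha)\le0$, and it is nonnegative at the right endpoint $\Pr[V\ge p']$.

The first two terms in the lemma sum to $M^*-N(r)+p\gamma(r)$, and the third is $p\eta(r)+\int_r^1y\eta'$. So we must prove
\begin{equation}\label{eq:goal}
 p\gamma(r)\bigl(1+\psi(t(r))\bigr)+\int_r^1y\eta'\le N(r).
\end{equation}
Define
\[
 \theta(q):=\tfrac12\bigl(1-\max\{\psi(t(q)),\tfrac35z(q)\}\bigr).
\]
This function is Lipschitz and nonincreasing, and $\theta\ge1/5$. We claim that, almost everywhere,
\begin{equation}\label{eq:diff}
 \eta'\le\theta(1-\alpha)-2\gamma\theta'.
\end{equation}
Given the claim, \eqref{eq:N} yields $y\eta'\le\theta y(1-\alpha)-\theta'N=-(\theta N)'$. Hence
\[
 \int_r^1y\eta'\le\theta(r)N(r)\le\tfrac12\bigl(1-\psi(t(r))\bigr)N(r).
\]
Together with $p\gamma(r)\le N(r)/2$, this proves~\eqref{eq:goal}.

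It remains to check~\eqref{eq:diff}. Below, $\psi$ and $\psi'$ are evaluated at $t=t(q)$. Since $\gamma t'=tJ$, we have
\[
 \eta'=\alpha\psi+t\psi'J.
\]

\emph{Case 1: $\psi>\frac35z$.} Here $\theta=(1-\psi)/2$ and $-2\gamma\theta'=t\psi'J$, so~\eqref{eq:diff} is equivalent to $\alpha\le(1-\psi)/(1+\psi)$. Lemma~\ref{lem:clock} gives $\alpha t\le z<\frac53\psi\le\min\{t/3,1\}$. If $\psi\le1/2$, then $\alpha<1/3\le(1-\psi)/(1+\psi)$. If $\psi>1/2$, then $t>9/2$, and $\alpha<2/9<1/4\le(1-\psi)/(1+\psi)$.

\emph{Case 2: $\psi\le\frac35z$.} Almost everywhere on this set, $\theta'=-\frac3{10}J^2/\nu$. Put $s:=\min\{t,3/2\}$. Using $J=\alpha+\nu t$ and Lemma~\ref{lem:clock},
\[
 -2\gamma\theta'=\tfrac35t(1-q)J^2\ge\tfrac35t\alpha^+J\ge\tfrac35s\alpha^+(\alpha+\nu s).
\]
The definition of $\psi$ gives $\psi+t\psi'=2s/5$ and $t^2\psi'=s^2/5$, so $\eta'=(2s\alpha+\nu s^2)/5$. Since $\theta\ge1/5$, it suffices to show
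\[
 2s\alpha+\nu s^2\le1-\alpha+3s\alpha^+(\alpha+\nu s).
\]
For $\alpha\le0$, this follows from $\nu s^2\le3/4$. For $\alpha>0$, the right side minus the left side is
\[
 g:=1-\alpha+s\alpha(3\alpha-2)+\nu s^2(3\alpha-1).
\]
If $\alpha\ge1/3$, drop the last term. The remainder is affine in $s$. It equals $1-\alpha\ge0$ at $s=0$ and $1-4\alpha+\frac92\alpha^2$ at $s=3/2$. If $0<\alpha<1/3$, then $g$ is smallest at $s=3/2$ and $\nu=1/3$, where it equals $\frac14-\frac74\alpha+\frac92\alpha^2$. Both quadratics have negative discriminant, so $g\ge0$.
\end{proof}

\subsection{Combining the Items}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:itemwise}]
Fix a menu. Take $b_j$ from Lemma~\ref{lem:stakes}, and put $b_j:=0$ if $\nu_j=0$. Since $u\ge0$ and $\sum_jb_j\le1$, the menu earns at most
\[
 \sum_j\E[V_jx_j(V)-b_ju(V)].
\]
If $\nu_j=0$, the $j$th term is at most $\E[V_j]=M_j(0)\le M_j^*$. Otherwise fix $Q_{-j}$, regard $b_j$ as a function of $Q_j$, and write $\E_j$ for expectation over $Q_j$. Differentiating and using $(1-q)\nu_jt_j'=J_j$ verifies that
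\[
 \beta(q):=\int_0^qb_j=(1-q)\,\nu_j\int_0^{t_j(q)}\omega_j(\tau)\,d\tau.
\]
In particular, $\E_j[b_j]=0$, and $\beta\le\gamma_j+\eta_j$ by~\eqref{eq:average}. For every $p\in[0,\infty]$, it follows that
\[
 \E_j[b_j\min\{V_j,p\}]=\int_0^p\beta(\Pr[V_j>w])\,dw
 \le\int_0^1\min\{y_j(q),p\}\bigl(\alpha_j(q)+\eta_j'(q)\bigr)\,dq.
\]
Write $(V_j-p)^+=V_j-\min\{V_j,p\}$ and apply Lemma~\ref{lem:scalar}. This gives
\[
 \E_j\bigl[V_j\one_{\{V_j\ge p\}}-b_j(V_j-p)^+\bigr]\le M_j^*+\E_j\bigl[(\alpha_j(Q_j)-b_j)V_j\bigr].
\]
The right side does not depend on $p$. By~\eqref{eq:slice} and $\E_j[b_j]=0$, it also bounds $\E_j[V_jx_j(V)-b_ju(V)]$.

Finally, average over $Q_{-j}$. Property (i) gives $\E[b_j\mid Q_j]=J_j(Q_j)-\nu_jT_j=\alpha_j(Q_j)$, so the last term vanishes. The $j$th term of the revenue bound is thus at most $M_j^*$.
\end{proof}

\section{Competition with One Bundle and Separate Sales}

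We return to general product distributions and prove Theorems~\ref{thm:hybrid} and~\ref{thm:lower}.

\subsection{A Constant Number of Bidders Suffices}

For caps $c_1,\dots,c_m\ge0$, put $\mu_j:=\E[\min\{V_j,c_j\}]$ and $W_j:=(V_j-c_j)^+$. For a set $A$ of items, put
\[
 \mu_A:=\sum_{j\in A}\mu_j,\qquad r_A:=\sum_{j\in A}r_j,\qquad\Lambda_A(t):=\sum_{j\in A}\Pr[W_j>t].
\]
The next lemma is a form of the master inequality of~\cite{GH26}. We include a short proof.

\begin{lemma}\label{lem:caps}
For all caps, $\REV(D)\le\sum_j\max\{r_j,\mu_j\}+\frac12\int_0^\infty\Lambda_{[m]}(t)^2\,dt$.
\end{lemma}
\begin{proof}
Let $\Delta_j:=u(V)-u(V_{-j},\min\{V_j,c_j\})$. The payment is $\sum_j(V_jx_j(V)-\Delta_j)+(\sum_j\Delta_j-u(V))$. By~\eqref{eq:slice}, for fixed $V_{-j}$ the term $V_jx_j(V)-\Delta_j$ is at most an average over prices $p$ of $\min\{V_j,\max\{c_j,p\}\}\one_{\{V_j\ge p\}}$. This has mean at most $\mu_j$ if $p\le c_j$, and at most $r_j$ otherwise.

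Since $\Delta_j\le\min\{W_j,u(V)\}$, we have $\sum_j\Delta_j-u(V)\le\sum_jW_j-\max_jW_j\le\sum_{j<k}\min\{W_j,W_k\}$. By independence, the last sum has mean at most $\frac12\int\Lambda_{[m]}^2$.
\end{proof}

We place every cap the same distance above its capped mean. The bundle will contain the items whose capped mean is at least their monopoly revenue.

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Put $k:=10^6$ and $\rho:=1/(24\cdot38^2)$. Then $k\rho\ge8$ and $k(1-\rho)^{k-2}\le1/3$.

\paragraph{Choosing the Bundle.}
For $c\ge0$, let $c_j(c)$ be the unique number at least $\operatorname{ess\,inf}V_j$ with $\E[(c_j(c)-V_j)^+]=c$. It is continuous and strictly increasing in $c$, and $c_j(c)\ge c$. Let $c$ be the least value with $\sum_j\Pr[V_j>c_j(c)]\le1/4$, and use the caps $c_j:=c_j(c)$. Then $c_j=\mu_j+c$ and $\Lambda_{[m]}\le1/4$. If $c>0$, taking a limit from the left gives $\sum_j\Pr[V_j\ge c_j]\ge1/4$.

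Let $A:=\{j:\mu_j\ge r_j\}$ and $B:=[m]\setminus A$. Since $\Lambda_B(t)\le\min\{1/4,r_B/t\}$, we have $\int\Lambda_B^2\le r_B/2$. Lemma~\ref{lem:caps} and $\frac12\Lambda_{[m]}^2\le\Lambda_A^2+\Lambda_B^2$ give
\begin{equation}\label{eq:hybrid-upper}
 \REV(D)\le\mu_A+\int_0^\infty\Lambda_A^2+\tfrac32r_B.
\end{equation}
For $j\in B$, prices up to $c_j$ earn at most $\mu_j<r_j$. Nearly optimal prices therefore sell with probability $q\le1/4$, and for such $q$ we have $1-(1-q)^5\ge3.05q$. Posting these prices to $k$ bidders earns at least $3r_B$. By~\eqref{eq:hybrid-upper}, it suffices to prove
\begin{equation}\label{eq:hybrid-goal}
 \BSPA_k(A)\ge\mu_A+\int_0^\infty\Lambda_A^2-r_B.
\end{equation}

\paragraph{A Threshold for the Capped Bundle.}
Let $Y:=\sum_{j\in A}\min\{V_j,c_j\}$ and $d:=\E[(Y-\mu_A)^+]=\E[(\mu_A-Y)^+]$. We claim that some $y$ satisfies
\begin{equation}\label{eq:threshold}
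 \Pr[Y\ge y]\ge\rho,\qquad\mu_A+d/2-r_B\le y\le\mu_A+d/2.
\end{equation}
If $d=0$, take $y=\mu_A$. Assume $d>0$, and consider the partial sums of $Y-\mu_A$. Their increments are independent, have mean zero, and are at most $c$, with equality when $V_j\ge c_j$.

Suppose $d\ge c/36$. We use a standard stopping argument, as in~\cite{HJ74}. By Doob's and Jensen's inequalities, from any starting index the partial sums rise by $2d$ or more with probability at most $1/2$. The first such rise is less than $2d+c$. Hence $\Pr[Y-\mu_A>n(2d+c)]\le2^{-n}$ for all integers $n\ge0$, and
\[
 \E\bigl[((Y-\mu_A)^+)^2\bigr]\le(2d+c)^2\sum_{n\ge0}(2n+1)2^{-n}\le6(38d)^2.
\]
The Paley--Zygmund inequality now gives~\eqref{eq:threshold} with $y=\mu_A+d/2$.

Suppose instead that $d<c/36$. If $\sum_{j\in A}\Pr[V_j\ge c_j]\ge1/8$, then some increment equals $c$ with probability at least $1-e^{-1/8}\ge1/9$. On that event, some partial sum has absolute value at least $c/2$. Doob's inequality bounds this probability by $4d/c<1/9$, a contradiction. So $\sum_{j\in B}\Pr[V_j\ge c_j]\ge1/8$, and $r_B\ge c/8\ge4d$. Markov's inequality gives~\eqref{eq:threshold} with $y=\mu_A-2d$.

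\paragraph{The Second-Highest Bid.}
Let $Z$ be the second-highest of $k$ independent copies of $S_A=Y+\sum_{j\in A}W_j$. For $t<y$,
\[
 \Pr[Z\le t]\le k\Pr[Y\le t]^{k-1}\le k(1-\rho)^{k-2}\Pr[Y\le t]\le\tfrac13\Pr[Y\le t].
\]
Thus $\E[(y-Z)^+]\le\frac13\E[(y-Y)^+]\le d/2$. Increasing events of independent variables are positively correlated~\cite{Har60}. So for $t\ge0$,
\[
 \Pr[S_A>y+t]\ge\Pr[Y\ge y]\,\Pr[W_j>t\text{ for some }j\in A]\ge\rho\bigl(1-e^{-\Lambda_A(t)}\bigr)\ge\rho\Lambda_A(t)/2.
\]
Splitting the bidders into two halves gives $\Pr[Z>y+t]\ge(1-e^{-k\rho\Lambda_A(t)/4})^2\ge\Lambda_A(t)^2$, because $k\rho\ge8$ and $\Lambda_A\le1/4$. Therefore $\E[Z]\ge y-d/2+\int\Lambda_A^2$, and~\eqref{eq:threshold} gives~\eqref{eq:hybrid-goal}.
\end{proof}

\subsection{Two Bidders Do Not Suffice}

We use items that are usually worth about $1$ and occasionally worthless. Most of the variation in a bundle's value comes from the number of worthless items, and an item price of $1$ removes it.

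\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\varepsilon:=(\log m)^{-2}$ and $\delta:=\varepsilon/12$. Each item is worth $0$ with probability $\delta$ and is otherwise uniform on $[1,1+\varepsilon]$. Its mean is $\mu=(1-\delta)(1+\varepsilon/2)$. We compare all revenues with $m\mu$.

Offer one bidder the right to buy items at price $1$ each, for a fee of $m\varepsilon(1-\delta)/2-\varepsilon\sqrt{m\log m}$. Her surplus is a sum of $m$ independent terms in $[0,\varepsilon]$. By Hoeffding's inequality, she declines with probability at most $m^{-2}$. Her total payment never exceeds $2m$, so
\[
 \REV(D)\ge m\mu-\varepsilon\sqrt{m\log m}-2/m=m\mu-O\bigl(\sqrt m/(\log m)^{3/2}\bigr).
\]

Now take two bidders. For a separately sold item, revealing which bidders have value zero can only help the seller. Its revenue is thus at most the optimal revenue from two bidders uniform on $[1,1+\varepsilon]$. Their virtual values are positive and increasing, so this revenue is $1+\varepsilon/3\le\mu-\varepsilon/24$~\cite{Mye81}.

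A bundle $A$ of $n$ items earns $n\mu-\frac12\E|S_A-S_A'|\le n\mu$. Let $K$ be the difference between the two bidders' numbers of positive values in $A$. Jensen's inequality gives $\E|S_A-S_A'|\ge\E|K|$. If $n\ge m/2$ and $m$ is large, then $s^2:=\E[K^2]=2n\delta(1-\delta)\ge1$ and $\E[K^4]\le s^2+3s^4\le4s^4$. H\"older's inequality gives $\E|K|\ge s/2=\Omega(\sqrt m/\log m)$. If $n<m/2$, the separate sales alone lose at least $m\varepsilon/48$. In both cases,
\[
 \HYB_2(D)\le m\mu-\Omega(\sqrt m/\log m)<\REV(D)
\]
for large $m$.
\end{proof}

\section{Conclusion and Discussion}

For arbitrary independent items, a second-price auction with random item prices and two bidders matches the optimal revenue from one additive bidder. Without random prices, one bundle together with separate sales achieves the same with a constant number of bidders, though not with two. We do not know whether the prices in Theorem~\ref{thm:main} can be made deterministic, or whether the regular items in a mixed instance can always be priced at zero. The equilibrium argument also gives no efficient way to compute the prices. Finally, it would be interesting to find the least constant in Theorem~\ref{thm:hybrid}.

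\appendix
\section{From Finite Supports to General Distributions}\label{app:limit}

We use the standard device of discounting prices so that small changes in values cannot reduce payments by much; see, for example,~\cite{BBHM05}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First suppose $D$ is bounded. Fix $\delta>0$ and $\varepsilon\in(0,1)$. Let $\hat v$ be $v$ rounded down coordinatewise to multiples of $\delta$, and let $\hat D$ be the law of $\hat V$.

Take any menu and multiply its prices by $1-\varepsilon$. Suppose $v$ chooses $(x,p)$ in the original menu and $\hat v$ chooses $(\hat x,(1-\varepsilon)\hat p)$ in the new one. Adding the two optimality conditions gives $\varepsilon(p-\hat p)\le(v-\hat v)\cdot(x-\hat x)\le m\delta$. Hence
\begin{equation}\label{eq:round}
 \REV(\hat D)\ge(1-\varepsilon)\bigl(\REV(D)-m\delta/\varepsilon\bigr).
\end{equation}

Apply Lemma~\ref{lem:finite} to $\hat D$, and write $U,P$ for the resulting surplus and payment functions. Run the auction on $D$ with all item prices multiplied by $1-\varepsilon$, breaking ties arbitrarily. Write $\tilde U$ for its surplus function and $(1-\varepsilon)\tilde P$ for its payment function. Checking one item and one price at a time gives
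\[
 U(\hat v)+\varepsilon P(\hat v)\le\tilde U(v)\le U(\hat v)+m\delta+\varepsilon\tilde P(v).
\]
In particular, the pass sells for at least its price in the rounded auction. Suppose bidder $i$ wins the rounded auction and bidder $k$, possibly the same one, wins the discounted auction. Then
\[
 U(\hat v^k)+m\delta+\varepsilon\tilde P(v^k)\ge\tilde U(v^k)\ge\tilde U(v^i)
 \ge U(\hat v^i)+\varepsilon P(\hat v^i)\ge U(\hat v^k)+\varepsilon P(\hat v^i).
\]
So $\tilde P(v^k)\ge P(\hat v^i)-m\delta/\varepsilon$, and therefore $\PSPA_2(D)\ge(1-\varepsilon)(\REV(\hat D)-m\delta/\varepsilon)$. Combine this with~\eqref{eq:round}, let $\delta\to0$, and then let $\varepsilon\to0$.

For general $D$, let $D_H$ be $D$ conditioned on $[0,H]^m$, an event of probability $\rho_H\to1$. This is a bounded product distribution. All payments are nonnegative, so for every menu with payment rule $p$,
\[
 \PSPA_2(D)\ge\rho_H^2\PSPA_2(D_H)\ge\rho_H^2\REV(D_H)\ge\rho_H^2\,\E\bigl[p(V)\one_{\{V\in[0,H]^m\}}\bigr].
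\]
Let $H\to\infty$ and take the supremum over menus.
\end{proof}

\end{document}
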